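# Multi-player Bandits with an Unreliable Oracle: A Counterexample and the Optimal Trade-off Between Regret and Oracle Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

Batching reduces the number of optimization-oracle calls in combinatorial and multi-player bandits from the horizon $T$ to $O(\log T)$ or fewer. Shi, Xiong, Shen and Yang (2021) state that their batched algorithm BEACON keeps logarithmic regret when the oracle is only $\alpha$-approximate and succeeds only with probability $\beta$. We show that this is false for every $\beta\in(0,1)$, and we determine what can be achieved instead. For fixed $0<\alpha<\beta<1$, when the reward function is accessed only through $Q$ oracle calls, the minimax $(\alpha,\beta)$-regret is $\sqrt T+(T/Q)^{2/3}$, up to factors polynomial in $\log T$ and in the numbers of players and arms. Square-root regret thus requires about $T^{1/4}$ calls. Logarithmic regret requires $T/\mathrm{polylog}(T)$ calls, so calling the oracle at every step, as CUCB does, is essentially necessary. The lower bounds hold for centralized learners, and a decentralized algorithm with logarithmic communication matches them. If either $\alpha=1$ or $\beta=1$, polylogarithmically many calls suffice.

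## 1 Introduction

In heterogeneous multi-player multi-armed bandits (MP-MAB), $M$ players learn an assignment to $K$ arms while communicating only through collisions. For a general system reward, finding the best assignment can be NP-hard, and the task is delegated to an oracle. The standard model, from combinatorial MAB (CMAB), is the $(\alpha,\beta)$-oracle of Chen et al. (2013, 2016). It returns an $\alpha$-approximate solution with probability at least $\beta$, and the learner competes with an $\alpha\beta$ fraction of the optimum. Their algorithm CUCB has logarithmic regret against this benchmark, using one call per step.

Later algorithms use far fewer calls: $O(\log T)$ for BEACON (Shi et al., 2021) and $O(\log\log T)$ for those of Kim et al. (2025). Two issues remain.

- These savings are established for oracles that never fail. The one exception we know is Theorem 6 of Shi et al. (2021), which extends BEACON to every $(\alpha,\beta)$-oracle.
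- The standard CMAB lower bounds use the optimum as the benchmark. They do not say how many calls the weaker benchmark requires.

This paper makes the following contributions.

- **A counterexample.** BEACON can have linear $(\alpha,\beta)$-regret with deterministic utilities, a linear reward, and an oracle that is exact with probability arbitrarily close to one (Theorem 1).
- **A lower bound for all algorithms.** No black-box repair keeps both the claimed regret and a small number of calls (Theorem 2).
- **A matching decentralized algorithm.** LEDGER attains the whole trade-off. With $T$ calls and a known horizon, it has the regret claimed for BEACON and the same order of communication (Theorem 3).
- **The source of the cost.** Polylogarithmically many calls suffice for an unreliable oracle that is exact when it succeeds (Theorem 4). The polynomial cost needs approximation and failure together.

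## 2 Problem Formulation

**Outcomes and Feedback.** Let $M<K\le T$ and $T\ge3$. Each *pair* $e=(k,m)$ of an arm and a player has utilities in $[0,1]$ with mean $\mu_e$. The utility matrices are i.i.d. over time. At each step the players choose a *matching* $S\in[K]^M$. A player alone on her arm observes its utility. Colliding players receive zero and detect the collision. Let $x(\mu,S)\in[0,1]^M$ be the vector of expected outcomes.

**System Rewards.** The expected system reward is $V_{\mu,S}=v(x(\mu,S))$. The function $v:[0,1]^M\to[0,1]$ is nondecreasing and satisfies $|v(x)-v(x')|\le f(\|x-x'\|_\infty)$, where $f$ is an increasing bijection of $[0,\infty)$. These are Assumptions 1–3 of Shi et al. (2021), normalized, and we call such rewards *value-based*. As in that paper, the system reward is not observed.

The model of Chen et al. (2016) allows a different such function $v_S$ for each $S$. We call these rewards *matching-dependent*. In both cases $V_{\mu,*}$ is the maximum over collision-free matchings.

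**Oracle Model.** On input $\mu'$, an $(\alpha,\beta)$-oracle uses fresh randomness to return a collision-free $S$ with
$$\mathbb P[V_{\mu',S}\ge\alpha V_{\mu',*}]\ge\beta .$$
The call *succeeds* if this event holds. Inputs are clipped to $[0,1]$ when rewards are evaluated. An instance consists of the utilities, the reward and the oracle.

Algorithms are *black-box*: they may query any input, but have no other access to $v$. This is the access model specified by Chen et al. (2016), and both CUCB and BEACON obey it. It is also the setting in which $\beta$ belongs in the benchmark. A learner that could evaluate $v$ would keep the best of $O(\beta^{-1}\log T)$ answers and compete with $\alpha V_{\mu,*}$.

**Regret Definition.** The $(\alpha,\beta)$-regret is
$$R(T)=\alpha\beta TV_{\mu,*}-\mathbb E\sum_{t\le T}V_{\mu,S(t)} .$$
A collision-free $S$ has gap $\Delta_S=(\alpha V_{\mu,*}-V_{\mu,S})_+$. Let $\Delta_{\min}$ be the least positive gap, or $1$ if there is none. Let $\Delta^e_{\min}$ and $\Delta^e_{\max}$ be the least and greatest positive gaps of matchings containing $e$. Omitting pairs with no positive gap, put
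$$\Gamma(T)=\sum_e\int_0^{\Delta^e_{\max}}\frac{\ln T}{\big(f^{-1}(\max\{z,\Delta^e_{\min}\})\big)^2}\,dz .$$
Theorem 6 of Shi et al. (2021, Appendix H) would give BEACON regret $\tilde O(\Gamma(T)+M^2K\log T)$.

## 3 From BEACON to LEDGER

### 3.1 A Counterexample and the Key Idea

BEACON keeps a counter $p_e=\lfloor\log_2T_e\rfloor$, where $T_e$ is the number of exploration pulls of $e$. In epoch $r$, starting at time $t_r$, it queries the indices $\tilde\mu_e+\sqrt{3\ln t_r/2^{p_e+1}}$, where $\tilde\mu_e$ is a quantized sample mean. It plays the answer for $2^p$ steps, where $p$ is the least counter in that answer.

**Theorem 1.** *Let $\beta\in(0,1)$, $M\ge1$ and $K\ge 2M-1+3/(1-\beta)$. There is an instance with deterministic utilities, $v(x)=\frac1M\sum_mx_m$, $V_{\mu,*}=1/2$ and a $(1,\beta)$-oracle on which BEACON earns expected total reward $O(\sqrt T)$. Hence $R(T)=\alpha\beta T/2-O(\sqrt T)$ for every $\alpha\in(0,1]$.*

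The batch length depends on the oracle's answer. If failures return one matching while successes spread over many, failures receive almost all the time. The proof in Shi et al. (2021) replaces the failure indicator by $1-\beta$ while it is multiplied by this batch length. Their results for exact oracles do not use that step.

LEDGER assigns playing time to a call before seeing the answer. It then merges many short assignments into one long batch by unbiased sampling.

### 3.2 Batched Exploration with Accounts

Let $\hat\mu_{e,p}$ be the mean of the first $2^p$ exploration samples of $e$. Round it up to a multiple of $2^{-\lceil p/2\rceil}$ to obtain $\tilde\mu_{e,p}$. The leader maintains
$$\bar\mu_e=\min\Big\{1,\ \tilde\mu_{e,p_e}+\sqrt{2\ln T/2^{p_e}}\Big\}.$$

Each pair has an *account*, which is a list of weighted matchings. Its *balance* is the total weight. To *settle* an account, the leader draws one listed matching with probability proportional to its weight and has it played for as many steps as the balance. She then empties the account and updates all counters and indices.

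> **Algorithm 1 (LEDGER: Leader).** The parameters are a power of two $\ell$, an integer $p_0\ge0$, and a mode, either capped or uncapped.
>
> 1. Play each of the $K$ cyclic shifts $2^{p_0}$ times. Set $t_{\rm left}=T-K2^{p_0}$.
> 2. While $t_{\rm left}>0$:
>    - Set the offer $o=\min\{\ell,t_{\rm left}\}$ and call $S\gets\texttt{Oracle}(\bar\mu)$.
>    - Let $e$ be a pair of $S$ with the least counter. Set $w=\min\{o,2^{p_e}\}$ if capped, and $w=o$ if uncapped.
>    - Add $S$ with weight $w$ to the account of $e$, and subtract $w$ from $t_{\rm left}$.
>    - If the balance of $e$ is at least $2^{p_e}$, settle its account.
> 3. Settle all nonempty accounts.

### 3.3 Implicit Communication

We use BEACON's protocols. The orthogonalization procedure ranks the players in $O(MK^2)$ expected steps (Shi et al., 2021, Lemma 1). Forced collisions then announce and stop each batch in $O(M\log K)$ steps. For each new counter value $p$, a follower sends the difference $\tilde\mu_{e,p}-\tilde\mu_{e,p-1}$ in a self-delimiting code, with $\tilde\mu_{e,-1}=0$. These steps are inserted into the schedule of Algorithm 1, and the run stops at time $T$. Oracle calls require no communication.

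## 4 Theoretical Analysis

Our main result is the following lower bound. It uses $f(z)=Mz$, the smoothness function of a sum or product of $M$ outcomes.

**Theorem 2.** *Fix $\alpha\in(0,1)$ and $\beta_0\in(0,1]$. Consider either matching-dependent rewards, or value-based rewards with $\beta_0>\alpha$. There are constants $c,\epsilon_0\in(0,1)$ and $C$, depending only on $\alpha$ and $\beta_0$, with the following property. Let $f(z)=Mz$, $T\ge C$, and*
$$\beta_0\le\beta\le1,\qquad C\ln^2T\le M<K\le T,\qquad 1\le Q\le T,\qquad T^{-1/2}\le\epsilon\le\epsilon_0 .$$
*Every algorithm making at most $Q$ calls, even a centralized one, satisfies both statements below.*

*(a) Either $R(T)\ge c/\epsilon^2$ on an instance with $\Delta_{\min}\ge c$, or*
$$R(T)\ge c\min\{\epsilon,1-\beta\}\,T/Q-1$$
*on an instance with $\Delta_{\min}\ge c\epsilon$.*

*(b) $R(T)\ge c/\epsilon$ on an instance with $\Delta_{\min}\ge c\epsilon$.*

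The construction for (a) has a single uncertain pair, the *probe*, and three worlds. In the first, sampling the probe is expensive. In the second, its mean is higher by order $\epsilon$, and answers to pessimistic queries lose order $\epsilon$ per step. In the third, its mean is lower. There the oracle meets its guarantee on optimistic queries only with the help of a rare answer, of probability about $1/Q$. That answer is good for the query but gives no surplus under the true means, and the common answers lose order $\min\{\epsilon,1-\beta\}/Q$ per step. A learner that neither samples the probe often nor sees the rare answer cannot tell which answers to play.

The upper bound holds for both reward classes and all $\alpha,\beta$. Write $r_p=4\sqrt{\ln T/2^p}$.

**Theorem 3.** *LEDGER makes at most $T/\ell+1+MK\log_2T$ calls and has*
$$R(T)\le64\,\Gamma(T)+E+O(M^2K\log K\log T+MK^2),$$
*where*
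$$E=\begin{cases}(1-\beta)\,\ell MK\log_2T&\text{if capped, with }p_0=0,\\ K2^{p_0}+\ell MKf(r_{p_0})\,\mathbf 1\{f(r_{p_0})\ge\Delta_{\min}\}&\text{if uncapped.}\end{cases}$$
*For $f(z)=Mz$, the term $64\,\Gamma(T)$ may be replaced by*
$$\min\big\{128M^3K\ln T/\Delta_{\min},\ 16\sqrt{M^3KT\ln T}\big\}.$$

The capped mode with $\ell=1$ gives the logarithmic bound claimed for BEACON. More generally, the two theorems match. Let $R^*(T,Q,\Delta)$ be the minimax regret with $Q$ calls over instances with $\Delta_{\min}\ge\Delta$.

**Corollary 1.** *In the setting of Theorem 2, let $Q\ge4MK\log_2T$ and $T^{-1/2}\le\Delta\le c\epsilon_0$. For centralized and decentralized algorithms alike, up to factors polynomial in $M$, $K$ and $\log T$,*
$$R^*(T,Q,\Delta)\asymp\frac1\Delta+\min\Big\{\frac1{\Delta^2},\ \Big(\frac TQ\Big)^{2/3},\ (1-\beta)\frac TQ\Big\},$$
$$R^*(T,Q,0)\asymp\sqrt T+\min\Big\{\Big(\frac TQ\Big)^{2/3},\ (1-\beta)\frac TQ\Big\}.$$

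*Proof.* For the lower bounds, apply Theorem 2(b) with $\epsilon=\Delta/c$ and Theorem 2(a) with $\epsilon=\max\{\Delta/c,\ \epsilon_0(Q/T)^{1/3}\}$. Take $\Delta=T^{-1/2}$ for the second formula.

For the upper bounds, let $\ell$ be the least power of two with $\ell\ge2T/Q$. LEDGER then makes at most $Q$ calls. The three terms in the minimum come, in order, from the uncapped mode with the least $2^{p_0}>16M^2\ln T/\Delta^2$, the uncapped mode with the least $2^{p_0}\ge\ell^{2/3}$, and the capped mode. ∎

**Corollary 2.** *In the setting of Theorem 2, fix $\beta<1$ and let $M=\lceil C\ln^2T\rceil$ and $K=M+1$.*

- *A guarantee $R(T)\le\mathrm{poly}(M,K,\log T)\sqrt T$ requires $T^{1/4}/\mathrm{polylog}(T)$ calls.*
- *A guarantee $R(T)\le(MK\ln T/\Delta_{\min})^D$, for any constant $D\ge1$, requires $T/\mathrm{polylog}(T)$ calls.*

*Proof.* Apply Theorem 2(a). For the first claim take $\epsilon=\epsilon_0(Q/T)^{1/3}$. For the second take $\epsilon=(\ln T)^{-3D}$. The guarantee is $O(\ln^{5D}T)$ on instances with constant gap, which excludes the first alternative. The second alternative gives $T/Q\le\mathrm{polylog}(T)$. ∎

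**Table 1: Oracle calls and gap-free regret, as functions of $T$ and $Q$.** Logarithmic factors in the regret are omitted.

| Algorithm/Reference | Oracle | Decentralized | Calls | Regret |
|---|---|---|---|---|
| CUCB (Chen et al., 2016) | any | No | $T$ | $\sqrt T$ |
| Kim et al. (2025), linear reward | $\beta=1$ | No | $\log\log T$ | $\sqrt T$ |
| BEACON (Thm. 1) | $\beta<1$ | Yes | $\log T$ | $\Omega(T)$ |
| LEDGER (Thm. 3) | any | Yes | $Q$ | $\sqrt T+(T/Q)^{2/3}$ |
| Lower bound (Thm. 2) | $\alpha,\beta<1$ † | N/A | $Q$ | $\sqrt T+(T/Q)^{2/3}$ |
| Staged algorithm (Thm. 4) | $\alpha=1$ | Yes | $\log^3T$ | $\sqrt T$ |

† For value-based rewards, $\alpha<\beta$ is also assumed.

## 5 Oracles That Are Exact When They Succeed

When $\alpha=1$, the oracle can certify that poorly sampled pairs are unnecessary. We use the indices and communication of Section 3, pull each pair once, and proceed in *stages*.

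Within a stage, let $\bar\mu^{(j)}$ be $\bar\mu$ with all entries of counter less than $j$ set to zero. At *level* $j=0,1,\dots$, query $\bar\mu^{(j)}$ up to $J=\lceil2\ln T/\beta\rceil$ times. Play each answer for $2^j$ steps, or for the remaining time if that is shorter. If any counter has increased after a batch, start a new stage at level $0$.

**Theorem 4.** *Let $\alpha=1$, $\beta>0$ and $f(z)=Mz$. For both reward classes, the staged algorithm makes at most $Q_1=O(\beta^{-1}MK\log^3T)$ calls and has*
$$R(T)\le\min\Big\{\frac{16M^2Q_1\ln T}{\Delta_{\min}},\ 4M\sqrt{Q_1T\ln T}\Big\}+O(Q_1M\log K+MK^2).$$

The case $\beta=1$ is covered by Theorem 3 in the capped mode with $\ell\ge T$. So in the model of Chen et al. (2016), with $\alpha,\beta\in(0,1]$ fixed, polylogarithmically many calls suffice for square-root regret if and only if $\alpha=1$ or $\beta=1$.

## 6 Discussions

In BEACON, oracle calls and communication phases occur together. With an unreliable approximation oracle they separate: logarithmic regret needs nearly $T$ calls, but only logarithmically many communication phases. The results have the following limits.

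- **Access to the reward.** Theorem 2 does not apply to learners that can evaluate $v$ or observe the system reward.
- **Problem size.** The hard instances have $\Omega(\log^2T)$ players. They exclude guarantees polynomial in $M$ and $K$, but do not describe the limit $T\to\infty$ with $M$ fixed. We have not determined the optimal dependence on $M$ and $K$.
- **Parameter range.** For value-based rewards, the lower bound remains open when $\beta\le\alpha<1$.
- **Horizon.** Unlike BEACON, our algorithms need to know $T$.

## 7 Related Works

**Decentralized MP-MAB.** Communication by forced collisions was developed by Boursier and Perchet (2019). The closest work is Shi et al. (2021), from which we take the model, the counters and differential communication. The accounts of LEDGER and the restricted queries of Section 5 are our additions.

**Combinatorial MAB.** Chen et al. (2013, 2016) introduced the $(\alpha,\beta)$-regret. Their method of charging each decision to a least-sampled arm and integrating over gaps is used in Appendix C. Kveton et al. (2015) and Merlis and Mannor (2020) prove lower bounds against the optimum. Kim et al. (2025) obtain $O(\log\log T)$ calls, also for $\alpha$-approximate oracles that always meet their ratio. Theorem 2 rules out an extension to general black-box $(\alpha,\beta)$-oracles.

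**Oracle Complexity.** Garber (2017) and Hazan et al. (2018) reduce the number of approximation-oracle calls in adversarial linear optimization. Hazan and Koren (2016) and Attias et al. (2026) prove lower bounds for adversarial learning with optimization oracles. Hiding an optimum among exponentially many candidates is a standard device in oracle lower bounds, and our change of measure is also standard (Lattimore and Szepesvári, 2020). We know of no earlier lower bound on the number of calls that arises from the failure probability.

## 8 Conclusion

BEACON's guarantee does not extend to unreliable oracles. For fixed $\alpha<\beta<1$, the best black-box regret with $Q$ calls is $\sqrt T+(T/Q)^{2/3}$, up to factors polynomial in $M$, $K$ and $\log T$. Decentralized players attain it with logarithmic communication.

## References

- I. Attias, S. Hanneke, A. Ramaswami (2026). Regret-oracle complexity tradeoffs in agnostic online learning. arXiv:2605.07155.
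- E. Boursier, V. Perchet (2019). SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits. NeurIPS.
- W. Chen, Y. Wang, Y. Yuan (2013). Combinatorial multi-armed bandit: General framework and applications. ICML.
- W. Chen, Y. Wang, Y. Yuan, Q. Wang (2016). Combinatorial multi-armed bandit and its extension to probabilistically triggered arms. JMLR; arXiv:1407.8339.
- D. Garber (2017). Efficient online linear optimization with approximation algorithms. arXiv:1709.03093.
- E. Hazan, W. Hu, Y. Li, Z. Li (2018). Online improper learning with an approximation oracle. arXiv:1804.07837.
- E. Hazan, T. Koren (2016). The computational power of optimization in online learning. STOC.
- J. Kim, M. Vojnović, M. Oh (2025). Oracle-efficient combinatorial semi-bandits. NeurIPS; arXiv:2510.21431.
- B. Kveton, Z. Wen, A. Ashkan, C. Szepesvári (2015). Tight regret bounds for stochastic combinatorial semi-bandits. AISTATS.
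- T. Lattimore, C. Szepesvári (2020). *Bandit Algorithms*. Cambridge University Press.
- N. Merlis, S. Mannor (2020). Tight lower bounds for combinatorial multi-armed bandits. COLT.
- C. Shi, W. Xiong, C. Shen, J. Yang (2021). Heterogeneous multi-player multi-armed bandits: Closing the gap and generalization. NeurIPS; arXiv:2110.14622.

## Appendix A. Proof for Theorem 1

Every player has utility $0$ on arms $1,\dots,M$ and utility $1/2$ on the other arms, which we call good. Both values are quantized exactly, so each communication phase has bounded length. With probability $1-\beta$ the oracle *defaults* to $S^0=(1,\dots,M)$. Otherwise it returns a maximizer of the sum of the indices. (If indices are clipped, it breaks ties by the unclipped sum. The argument covers both conventions.)

**Step I: Defaults are long.** Each default raises the least counter of $S^0$, so the $j$-th default lasts at least $2^{j-1}$ steps. Let $F_r$ count the defaults among the first $r$ calls. Epoch $r+1$ starts by time $T$ only if $2^{F_r}\le T$. By Markov's inequality, this has probability at most
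$$\sqrt T\;\mathbb E[2^{-F_r/2}]\le\sqrt T\exp\big(-0.29(1-\beta)r\big).$$

**Step II: Other epochs are short.** An epoch raises at most one counter of player 1, by at most one. So her counters sum to at most $r$ when epoch $r+1$ starts.

Suppose this epoch is not a default. At least $L=K-2M+1$ good arms are unused by the other players, and she has counter at most $r/L$ on one of them. Her assigned arm cannot have a larger counter, since moving her would strictly increase her index. The batch therefore lasts at most $2^{r/L}$ steps.

**Step III: Total reward.** Default batches earn nothing. The expected total reward is thus at most
$$O(1)+\sqrt T\sum_{r\ge0}\big(2^{r/L}+O(1)\big)\exp\big(-0.29(1-\beta)r\big).$$
The series converges because $(\ln2)/L<0.24(1-\beta)$. ∎

## Appendix B. Proof for Theorem 2

We construct rewards in $[0,2]$. Halving them changes only the constant $c$.

Fix $\rho\in(\alpha,1)$, with $\rho>\alpha/\beta_0$ in the value-based case. Write $h=1+\epsilon$ and $\tau=T^{-2}$. Choose $\epsilon_0\le\min\{1/2,\beta_0(1-\rho)\}$ so small that, for all $\epsilon\le\epsilon_0$,
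$$\alpha h\le\rho,\qquad\text{and in the value-based case}\quad\alpha h/\rho\le\beta_0-\epsilon_0. \tag{1}$$

A *world* is a tuple $(\sigma,q,\beta_{\mathsf H},\beta_{\mathsf P})\in\{0,+,-\}\times[0,1]^3$ satisfying
$$\beta_{\mathsf P}\ge\beta,\qquad(1-q)\beta_{\mathsf H}+q\beta_{\mathsf P}\ge\beta,\qquad q=0\text{ if }\sigma=0. \tag{2}$$
Set $\beta_{\mathsf L}=\beta$, $(h_0,h_+,h_-)=(1,h,1)$ and $(\theta_0,\theta_+,\theta_-)=(\rho,h,1)$.

The *probe* is a pair $(k_0,a)$ with Bernoulli utility of mean $(1+\sigma\epsilon)/2$. All other utilities are deterministic and the same in every world. A *kernel* maps each input to a distribution over collision-free matchings.

**Lemma 1.** *There are a partition of the matchings into classes $\mathsf L,\mathsf H,\mathsf P,\mathsf O$, kernels $\Pi_q=(1-q)\Pi_0+q\Pi_1$, and a random reward for each world, with the following properties. The partition and the kernels $\Pi_0,\Pi_1$ do not depend on the world or on the reward.*

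1. *Matchings in $\mathsf L\cup\mathsf H$ yield no sample of the probe.*
2. *At each fixed input, $\Pi_q$ meets the $(\alpha,\beta)$ guarantee with probability at least $1-T^{-3}$ over the reward.*
3. *Always $V_{\mu,*}=h_\sigma$ and $\Delta_{\min}\ge\alpha\epsilon$. If $\sigma=0$, then $\Delta_{\min}\ge\alpha\epsilon_0$.*
4. *For each fixed $S$, $\mathbb E[V_{\mu,S}]/\alpha$ is at most the entry below plus $O(\tau)$.*

| $\sigma$ | target $\beta h_\sigma$ | $\mathsf L$ | $\mathsf H$ | $\mathsf P$ | $\mathsf O$ |
|---|---|---|---|---|---|
| $0$ | $\beta$ | $\beta$ | $\beta_{\mathsf H}$ | $\rho\beta_{\mathsf P}$ | $\beta-\epsilon_0$ |
| $+$ | $h\beta$ | $\beta$ | $h\beta_{\mathsf H}$ | $h\beta_{\mathsf P}$ | $\beta-\epsilon_0$ |
| $-$ | $\beta$ | $\beta$ | $\beta_{\mathsf H}$ | $(1-\epsilon)\beta_{\mathsf P}$ | $\beta-\epsilon_0$ |

### B.1 Deriving the Theorem from Lemma 1

**Step I: Valid instances.** Given a world and a realized reward, let the oracle follow $\Pi_q$ at inputs where $\Pi_q$ meets the guarantee. At other inputs let it return an exact maximizer. This is an $(\alpha,\beta)$-oracle.

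Compare the resulting run with the *ideal run*, which uses $\Pi_q$ at every input. The ideal run is independent of the reward. By property 2, the two runs can be coupled to agree except with probability $QT^{-3}\le\tau$.

Let $N_\lambda$ count the steps of the ideal run in class $\lambda$. Let the *deficit* $\delta_\lambda$ be the target minus the table entry. Averaging over the reward shows that some instance of the world has
$$R(T)\ge\alpha\sum_\lambda\delta_\lambda\,\mathbb E[N_\lambda]-O(1/T). \tag{3}$$
Below, $\mathbb P_\sigma$ and $\mathbb E_\sigma$ refer to ideal runs.

**Step II: Part (a).** Put $q=1/(100Q)$ and $\eta=\min\{1-\beta,\beta\epsilon\}$. Use the worlds
$$(0,0,\beta,\beta),\qquad(+,0,\beta,\beta),\qquad(-,q,\beta-q\eta,\beta+\eta).$$
The last satisfies (2), because $(1-q)(\beta-q\eta)+q(\beta+\eta)=\beta+q^2\eta$. All deficits are nonnegative, because $(1-\epsilon)(\beta+\eta)\le\beta$. Moreover:

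- in world $0$, $\delta_{\mathsf P},\delta_{\mathsf O}\ge\epsilon_0$;
- in world $+$, $\delta_{\mathsf L}=\beta\epsilon\ge q\eta$;
- in world $-$, $\delta_{\mathsf H}=q\eta$.

Let $W=\mathbb E_0[N_{\mathsf P}+N_{\mathsf O}]$. If $W\ge\epsilon^{-2}/100$, then (3) gives the first alternative.

Otherwise $W\le T/100$. A probe sample contributes $-\frac12\ln(1-\epsilon^2)\le\epsilon^2$ to $\mathrm{KL}(\mathbb P_0\|\mathbb P_\pm)$. A call contributes at most $-\ln(1-q)\le2q$, since $\Pi_q\ge(1-q)\Pi_0$. Property 1 and the chain rule give
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\pm)\le\epsilon^2W+2qQ\le0.03 .$$
By Pinsker's inequality, both total variation distances are at most $1/8$. Therefore
$$\mathbb E_+[N_{\mathsf L}]+\mathbb E_-[N_{\mathsf H}]\ge T-W-T/4\ge2T/3 .$$
By (3), one of the worlds $\pm$ has an instance with $R(T)\ge\alpha q\eta T/3-O(1/T)$. This is the second alternative.

**Step III: Part (b).** Use the worlds $(\pm,1,0,\beta)$, which share a kernel. In world $-$, the deficit is zero on $\mathsf L$ and at least $\beta\epsilon$ elsewhere. If $\mathbb E_-[T-N_{\mathsf L}]\ge\epsilon^{-2}/100$, then (3) proves the claim.

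Otherwise $\mathrm{KL}(\mathbb P_-\|\mathbb P_+)\le0.03$, since a probe sample contributes $\epsilon\ln\frac{1+\epsilon}{1-\epsilon}\le3\epsilon^2$. Then
$$\mathbb E_+[N_{\mathsf L}]\ge T-T/100-T/8\ge\epsilon^{-2}/2 .$$
In world $+$, all deficits are nonnegative and $\delta_{\mathsf L}=\beta\epsilon$, so (3) again proves the claim. ∎

### B.2 Lemma 1 for Matching-Dependent Rewards

Let $\mathsf O$ contain the matchings with a collision, and give them reward zero. Let $\mathsf P$ contain the other matchings that use the probe. Split the rest evenly into $\mathsf L$ and $\mathsf H$. Each of these three classes has more than $T^{10}$ elements.

For $S$ in class $\lambda\ne\mathsf O$, independently draw $\xi_S\sim\mathrm{Bernoulli}(\min\{1,\beta_\lambda+\tau\})$ and set
$$v_S(x)=\xi_S\cdot\begin{cases}\alpha&\lambda=\mathsf L,\\ \alpha h_\sigma&\lambda=\mathsf H,\\ \alpha\min\{\theta_\sigma,2x_a\}&\lambda=\mathsf P.\end{cases}$$
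Then replace the reward of one uniformly random matching in $\mathsf P$ by $\min\{h_\sigma,\max\{1,2x_a\}\}$. This matching is optimal at every input, since $\alpha h<1$. Properties 1, 3 and 4 follow by substituting the true means.

On input $\mu'$, let $y=2\mu'_{k_0,a}$. If $y\le1$, the kernel $\Pi_q$ returns a uniform element of $\mathsf L$. If $y>1$, it returns a uniform element of $\mathsf H$ with probability $1-q$, and a uniform element of $\mathsf P$ otherwise.

The optimum is $\min\{h_\sigma,\max\{1,y\}\}$, and $q=0$ when $\sigma=0$. So every possible answer with $\xi_S=1$ succeeds. By (2), the guarantee holds whenever the average of $\xi$ over each class $\lambda$ is at least $\beta_\lambda$. By Hoeffding's inequality, this fails with probability at most $3\exp(-2\tau^2T^{10})\le T^{-3}$. ∎

### B.3 Lemma 1 for Value-Based Rewards

Here the learner has more power. By setting entries of a query to zero, it can ask the oracle to compare two earlier answers, and so try to identify failures. We must answer such queries without revealing the reward. We do this by making a fallback of known value available whenever two candidates are available.

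**Step I: Utilities and scores.** Let $n=\lceil10\log_2T\rceil$. Let $\kappa=O(\log T)$ be an integer with $\kappa\ge2$ and $2\alpha^{\kappa/2}\le\tau$. For large $C$ we have $M\ge2n\kappa+2$.

For each $i\in[n]$, form two *teams* $G_{i,0},G_{i,1}$ of $\kappa$ players each, and reserve $\kappa$ arms on which these $2\kappa$ players have utility $1$. Two further players $a,b$ compete for one further arm $k_0$. The pair $(k_0,a)$ is the probe, and $b$ has utility $1$ on $k_0$. All other utilities are zero.

For a *pattern* $u\in\{0,1\}^n$, define
$$\pi_u(x)=\prod_{i=1}^n\prod_{m\in G_{i,u_i}}\max\{x_m,\alpha\},$$
$$A_u(x)=\pi_u(x)\min\{h,\max\{2x_a,\alpha h\}\},\qquad B_u(x)=\pi_u(x)\max\{x_b,\alpha\}.$$
Changing one coordinate of $x$ multiplies $A_u$ and $B_u$ by at least $\alpha$. The fallback uses
$$\chi(x)=\max_{i}\min\Big\{\max_{m\in G_{i,0}}x_m,\ \max_{m\in G_{i,1}}x_m\Big\}.$$

For an input $\mu'$, let $A_u^*$, $B_u^*$, $\pi_u^*$ and $\chi^*$ be the maxima of these functions at $x(\mu',S)$ over collision-free $S$. Put $\nu=T^6$. Let $U_A$ be the $\nu$ patterns with the largest $A^*_u$, breaking ties lexicographically, and let $y_A=\min_{u\in U_A}A_u^*$. Define $U_B$ and $y_B$ in the same way.

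**Step II: Labels.** We label the patterns by $\mathsf L,\mathsf H,\mathsf P$ so that, at every input, each of $U_A$ and $U_B$ has at least $\nu/4$ patterns of each label.

To see that this is possible, note that $\ln A_u(x(\mu',S))$ is a linear form in $MK$ variables, namely the logarithms of the clipped factors. There are at most $F=2^nK^M$ such forms, and the signs of their pairwise differences determine $U_A$. Any $j$ linear forms on $\mathbb R^d$ realize at most $(2j+1)^d$ sign vectors. The same argument applies to $U_B$. So at most
$$2(2F^2+1)^{MK}=\exp(O(T^3\ln T))$$
sets occur. A uniformly random labeling fails for a given set with probability at most $3\exp(-\nu/72)$. A union bound gives a suitable labeling, which we fix.

**Step III: The reward.** The *score* of $u$ is $A_u$ if its label is $\mathsf P$, and $B_u$ otherwise. Set
$$\psi_u=\begin{cases}\alpha\min\{1,B_u/\rho\}&\text{for label }\mathsf L,\\ \alpha h_\sigma\min\{1,B_u/\rho\}&\text{for label }\mathsf H,\\ \alpha\min\{\theta_\sigma,A_u\}&\text{for label }\mathsf P.\end{cases}$$
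Each $\psi_u$ is a nondecreasing concave function of the score that vanishes at zero. It is at most $\alpha h$, and by (1) it is at most the score.

For $u$ with label $\lambda$, independently draw $\xi_u\sim\mathrm{Bernoulli}(\min\{1,\beta_\lambda+\tau\})$. Draw an independent uniform pattern $u^\circ$. Let $\psi^\circ=A_{u^\circ}$ if $\sigma=+$, and $\psi^\circ=B_{u^\circ}$ otherwise. The reward is
$$v=\max\Big\{\tau,\ \ \alpha h\min\{\alpha,\chi\},\ \ \psi^\circ,\ \ \max_u\xi_u\psi_u\Big\}. \tag{4}$$
It is nondecreasing and $(2n\kappa+2)$-Lipschitz in $\|\cdot\|_\infty$, hence $M$-Lipschitz.

**Step IV: Values under the true means.** Put $S$ in class $\lambda\in\{\mathsf L,\mathsf H\}$ if $\pi_u=1$ for a pattern $u$ with label $\lambda$ and $b$ is alone on $k_0$. Put $S$ in $\mathsf P$ if $\pi_u=1$ for a pattern with label $\mathsf P$ and $a$ is alone on $k_0$. All other matchings form $\mathsf O$. Property 1 is immediate.

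Fix $S$. At most $\kappa$ players in $G_{i,0}\cup G_{i,1}$ have outcome $1$. So at most one pattern $u$ has more than $\kappa/2$ such players in each of its teams. Every other pattern has both $A$ and $B$ at most $2\alpha^{\kappa/2}\le\tau$, and does not affect (4). The probability that $u=u^\circ$ is $2^{-n}$.

- If $S\notin\mathsf O$, then $\chi=0$. In classes $\mathsf L$, $\mathsf H$ and $\mathsf P$, the value of $\psi_u$ is $\alpha$, $\alpha h_\sigma$ and $\alpha\min\{\theta_\sigma,1+\sigma\epsilon\}$ respectively. Here we use $1-\epsilon\ge\rho\ge\alpha h$.
- If $S\in\mathsf O$, some factor in the score of $u$ is at its minimum. So every term of (4) except $\psi^\circ$ is at most $\alpha^2h/\rho\le\alpha(\beta-\epsilon_0)$.

This proves property 4.

The term $\psi^\circ$ takes values $h_\sigma\alpha^j$ with integer $j\ge0$, and it attains $h_\sigma$. Hence $V_{\mu,*}=h_\sigma$. Each value of $\psi^\circ$ is either at least $\alpha V_{\mu,*}$ or at most $\alpha^2h\le\alpha(1-\epsilon_0)$. With the two cases above, this proves property 3.

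**Step V: The kernel when $\chi^*\le\alpha$.** Call $u$ *live* if $\pi_u^*>\alpha^{\kappa-1}$. Whenever $\pi_u(x)>\alpha^{\kappa-1}$, each team of $u$ has at least two members with $x_m>\alpha$.

Suppose two live patterns differ at $i$. Then each of $G_{i,0}$ and $G_{i,1}$ has entries above $\alpha$ on two distinct arms. We can choose one such entry from each team, on different arms, and extend them to a collision-free matching. This contradicts $\chi^*\le\alpha$. So there is at most one live pattern $z$.

Assume that $u^\circ$ is not live. Then only the first two terms of (4) and $\xi_z\psi_z$ can matter. If $z$ exists, let $S$ maximize its score.

If $z$ does not exist, or if $\pi_z\le\alpha^{\kappa-1}$ at $S$, then all scores are at most $\tau$ at every matching. The kernel returns a maximizer of $\chi$, which is optimal.

Otherwise, let $i$ be an index attaining $\chi^*$. Some player $m\in G_{i,1-z_i}$ has an entry $\mu'_{k,m}\ge\chi^*$. The kernel returns $S$ with $m$ moved to arm $k$, swapping her with its holder if there is one.

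At least one member of $G_{i,z_i}$ keeps an entry above $\alpha$, so the answer attains $\chi^*$. Player $m$ does not appear in the score of $z$, so at most one factor of that score changes. The score thus keeps an $\alpha$ fraction of its maximum, and by concavity so does $\psi_z$. The answer succeeds in every world, for either value of $\xi_z$.

**Step VI: The kernel when $\chi^*>\alpha$.** Assume that $u^\circ\notin U_A\cup U_B$. Then
$$V_{\mu',*}\le\begin{cases}\max\{\alpha h,y_A\}&\text{if }\sigma=+,\\ \max\{\alpha h,y_B\}&\text{otherwise.}\end{cases} \tag{5}$$
To give a *$\lambda$-answer*, draw a uniform pattern $u$ with label $\lambda$, from $U_A$ if $\lambda=\mathsf P$ and from $U_B$ otherwise. Return a matching that maximizes its score.

Let $y=\max\{y_A,y_B\}$, and recall that $y_A\le h$ and $y_B\le1$. The kernel uses the first applicable rule below. In rules 2–4, the stated rewards assume $\xi_u=1$.

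1. If $y\le\alpha h$, return a maximizer of $\chi$. Its reward is at least $\alpha^2h$.
2. If $y_B<\min\{\rho,y_A\}$, give a $\mathsf P$-answer. Here $y=y_A>\alpha h$. The reward is at least $\alpha y_A$ if $\sigma=+$. Otherwise it is at least $\alpha\min\{\rho,y_A\}\ge\alpha\max\{\alpha h,y_B\}$.
3. If $y_A\le1$, give an $\mathsf L$-answer. Here $\alpha h<y\le1$, and either $y_B\ge\rho$ or $y_B=y$. The reward is at least $\alpha\min\{1,y_B/\rho\}\ge\alpha y$.
4. Otherwise $y_A>1$ and $y_B\ge\rho$. With probability $1-q$, give an $\mathsf H$-answer, whose reward is at least $\alpha h_\sigma$. With probability $q$, give a $\mathsf P$-answer, whose reward is at least $\alpha y_A$ if $\sigma=+$ and at least $\alpha$ if $\sigma=-$.

By (5), each stated reward is at least $\alpha V_{\mu',*}$. By (2), the guarantee holds if, for each $\lambda$, the average of $\xi$ over the patterns used for $\lambda$-answers is at least $\beta_\lambda$. Each of these three sets has at least $\nu/4$ elements.

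The kernel of Steps V and VI depends on the world only through $q$, and it is affine in $q$. At a fixed input, the assumptions made in these steps fail with probability at most
$$(2\nu+1)2^{-n}+3\exp(-\tau^2\nu/2)\le T^{-3}.$$
This proves property 2. ∎

## Appendix C. Proof for Theorem 3

If $K2^{p_0}\ge T$, the bound is trivial. Otherwise the schedule of Algorithm 1 has exactly $T$ exploration steps. We analyze this full schedule. Stopping the real run at time $T$ loses at most one unit of reward per inserted step.

### C.1 Oracle Calls and Communication Regret

Each settlement in the loop raises a counter, so there are at most $MK\log_2T$ of them. A call with $w<o$ causes such a settlement. At most $T/\ell+1$ calls have $w=o$. This proves the bound on the number of calls.

Including the final settlements, there are $O(MK\log T)$ batches. Announcing and stopping them takes $O(M^2K\log K\log T)$ steps.

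The message for $(e,p)$ encodes the integer $2^{\lceil p/2\rceil}(\tilde\mu_{e,p}-\tilde\mu_{e,p-1})$. Its expected absolute value is $O(1)$, because the rounding error and the standard deviation of $\hat\mu_{e,p}$ are both at most $2^{-p/2}$. So its expected length is $O(1)$. Summing over all $e$ and all $p\le\log_2T$, whether reached or not, gives $O(MK\log T)$ steps. Orthogonalization adds $O(MK^2)$.

### C.2 Exploration Regret

**Step I: Decomposition.** Let call $i$ have offer $o_i$, weight $w_i$, answer $S_i$ and success indicator $I_i$. Given an account, the expected reward of settling it is the sum of $w_iV_{\mu,S_i}$ over its entries. Since rewards are nonnegative, $V_{\mu,S_i}\ge I_i(\alpha V_{\mu,*}-\Delta_{S_i})$. The regret of the schedule is therefore at most
$$K2^{p_0}+\alpha V_{\mu,*}\underbrace{\mathbb E\sum_iw_i(\beta-I_i)}_{\text{term (A)}}+\underbrace{\mathbb E\sum_iw_iI_i\Delta_{S_i}}_{\text{term (B)}}. \tag{6}$$

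**Step II: Bounding term (A).** The offer is fixed before the call, so $\mathbb E\sum_io_i(\beta-I_i)\le0$. Hence
$$\text{term (A)}\le\mathbb E\sum_i(o_i-w_i)(I_i-\beta).$$
The right side is zero in the uncapped mode. In the capped mode it is at most $(1-\beta)\ell MK\log_2T$, by the count in C.1.

**Step III: Bounding term (B).** Let $\mathcal E$ be the event that $|\hat\mu_{e,p}-\mu_e|\le\sqrt{2\ln T/2^p}$ for all $e$ and all $p\le\log_2T$. By Hoeffding's inequality it fails with probability at most $2/T$, which contributes at most $2$.

On $\mathcal E$, we have $\mu_e\le\bar\mu_e\le\mu_e+r_{p_e}$. A successful answer $S$ with least counter $p$ then satisfies
$$V_{\mu,S}\ge V_{\bar\mu,S}-f(r_p)\ge\alpha V_{\mu,*}-f(r_p),$$
so $\Delta_S\le f(r_p)$.

Call a deposit *oversized* if $w>2^{p_e}$. This occurs only in the uncapped mode. The first oversized deposit to $e$ either comes from the last call, or has $w=\ell$ and leaves $2^{p_e}\ge\ell$ after settlement. So each pair has at most one. Together they contribute at most
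$$\ell MKf(r_{p_0})\,\mathbf 1\{f(r_{p_0})\ge\Delta_{\min}\}.$$

The other deposits to $e$ made while $p_e=p$ have total weight less than $2^{p+1}$. Indeed, each is at most $2^p$, and reaching a balance of $2^p$ raises the counter.

A successful deposit to $e$ with gap greater than $z\ge0$ has $f(r_p)\ge\max\{z,\Delta^e_{\min}\}$. Summing $2^{p+1}$ over all such $p$, these deposits have total weight at most
$$\frac{64\ln T}{\big(f^{-1}(\max\{z,\Delta^e_{\min}\})\big)^2}.$$
Integrating over $z\in[0,\Delta^e_{\max}]$ and summing over $e$ gives $64\,\Gamma(T)$.

For $f(z)=Mz$, direct integration gives $\Gamma(T)\le2M^3K\ln T/\Delta_{\min}$. Since all weights sum to at most $T$, the same contribution is also at most
$$\int_0^\infty\min\{T,\ 64M^3K\ln T/z^2\}\,dz=16\sqrt{M^3KT\ln T}.$$
Combining these bounds with (6) and C.1 proves the theorem. ∎

## Appendix D. Proof for Theorem 4

**Step I: Number of calls.** Playing a matching for $2^j$ steps raises each of its counters that is at most $j$. So if a stage passes level $j$, all $J$ answers at that level use only pairs with counter at least $j+1$. A stage therefore has at most $1+\log_2T$ levels. There are at most $1+MK\log_2T$ stages, which gives the bound $Q_1$.

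**Step II: Optimism is preserved.** At most $T$ levels are started in the whole run. Except with probability $T(1-\beta)^J\le1/T$, every passed level contains a successful call. Assume this and the event $\mathcal E$ of Appendix C.

A successful answer at a passed level $j$ is optimal for $\bar\mu^{(j)}$. By Step I, it has the same value under $\bar\mu^{(j+1)}$. By induction, every level $j$ that is reached satisfies
$$V_{\bar\mu^{(j)},*}\ge V_{\bar\mu,*}\ge V_{\mu,*}.$$
This is where $\alpha=1$ is needed, since an approximate answer could lose a factor $\alpha$ at each level.

**Step III: Regret.** Every entry satisfies $\bar\mu^{(j)}_e\le\mu_e+r_j$. By monotonicity, smoothness and Step II, a successful answer at level $j$ has $\Delta_S\le Mr_j$. Its batch length $w\le2^j$ therefore satisfies
$$w\Delta_S\le\min\big\{16M^2\ln T/\Delta_{\min},\ 4M\sqrt{w\ln T}\big\}.$$
Summing over at most $Q_1$ calls bounds term (B) of (6), using Cauchy–Schwarz for the second expression. The excluded events contribute $O(1)$.

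Each batch length is fixed before its call, so term (A) is nonpositive. As in C.1, initialization and communication cost $O(Q_1M\log K+MK^2)$. ∎
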